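# A short proof of the spline convergence rates in varying coefficient partially functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Zhou and Tang (2016) stated global and uniform convergence rates for least squares spline estimators in the varying coefficient partially functional linear model. We give a short proof in which the random design is controlled by one variance computation. The original assumptions turn out to be mutually incompatible, so we weaken two of them to obtain conditions that can be met. We assume a fourth moment condition on the functional predictor and, with $m_0>2$ moments of the scalar covariates, a spline dimension that is $o(n^{1/2})$ and $O(n^{1-2/m_0})$. The varying coefficients then have the stated rates, while the $L_2$ and uniform bounds for the slope function involve the smallest covariance eigenvalue on the spline space. The published theorems follow formally. Two examples show that neither the bound $O(n^{1-2/m_0})$ nor the eigenvalue factor can be dropped.

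**Keywords** Convergence rate · Functional linear model · Least squares · Polynomial spline · Truncation · Varying coefficient model

## 1 Introduction

Many regression problems involve both a random curve and scalar covariates. Peng et al. (2016) modelled such data by adding varying coefficient terms to a functional linear model, and fitted all the unknown functions by polynomial splines. Their main theorem bounds the squared $L_2$ error of each estimator by $O_p(K/n+K^{-2q})$, where $K$ is the spline dimension and $q$ the smoothness.

Most of their proof goes into a two-sided comparison of empirical and population norms, which is split into three blocks. Two blocks are referred to Cardot et al. (1999) and Huang and Shen (2004). The third is treated by B-spline stability, truncation, an exponential inequality and a union bound.

Other ways of controlling a random design are known. For example, Newey (1997) used the second moment of the Frobenius norm for bounded regressors; Belloni et al. (2015) and Chen and Christensen (2015) allowed more series terms by means of matrix concentration inequalities; Hansen (2014), as described in those two papers, extended such tools to unbounded regressors and found a trade-off between moments and dimension; Srivastava and Vershynin (2013) and Oliveira (2016) showed that the smallest eigenvalue of a sample covariance matrix can be bounded under weak moment conditions on the one-dimensional marginals.

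Our proof rests on the fact that discarding observations can only decrease a sum of squares. We discard those whose standardized regressor has squared length above $n$, and compute one variance. No block decomposition, exponential inequality, union bound, B-spline stability theorem or matrix inverse is needed.

The ingredients have earlier sources. The Frobenius computation and the projection step follow Newey (1997). One-sided truncation by length is used by Oliveira (2016), and the level $n$ comes from the classical proof of the weak law of large numbers. We claim no priority for the trade-off between moments and dimension. Our contribution is the short complete argument, together with a repair of the assumptions.

Section 2 recalls the model and the estimators. Section 3 states the results, and Sect. 4 gives two examples that delimit them. The proofs are in the Appendix.

## 2 Model and estimation

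Let $(X_i,U_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,U,Z,Y)$, where

$$Y=\langle X,a_0\rangle+\sum_{j=1}^p a_j(U)Z_j+\varepsilon. \tag{1}$$

Here $X$ is a centred random element of $L_2[0,1]$, the variable $U$ takes values in a compact interval $D$, and $Z=(Z_1,\dots,Z_p)^T$. The error $\varepsilon$ is independent of $(X,U,Z)$, with mean zero and variance $\sigma^2<\infty$.

Let $S_0$ be a space of polynomial splines on $[0,1]$, and let $S_1,\dots,S_p$ be such spaces on $D$. The space $S_j$ has fixed degree $k_j$, dimension $K_{jn}$ and largest knot spacing $h_j$. Put $K=\max_jK_{jn}$ and $S=S_0\times\dots\times S_p$. For $g=(g_0,\dots,g_p)$, define the random variable

$$f_g=\langle X,g_0\rangle+\sum_{j=1}^p g_j(U)Z_j,$$

and let $f_{g,i}$ be its value at the $i$th observation. The estimator $\widehat a=(\widehat a_0,\dots,\widehat a_p)$ of $a=(a_0,\dots,a_p)$ is any minimizer of $\sum_i(Y_i-f_{g,i})^2$ over $g\in S$.

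## 3 Asymptotic properties

We write $\lesssim$ for an inequality up to a constant independent of $n$, and $\asymp$ when it holds in both directions. The Euclidean norm is $|\cdot|$. With $\Gamma$ the covariance operator of $X$, set

$$\|g\|_\Gamma^2=\langle\Gamma g,g\rangle=E\langle X,g\rangle^2,\qquad \lambda_n=\min\{\|g\|_\Gamma^2: g\in S_0,\ \|g\|_2=1\}.$$

The assumptions of Peng et al. (2016) are as follows.

- **(A1)** In each $S_j$ the ratio of the largest to the smallest knot spacing is bounded, and $h_j\asymp K^{-1}$. Moreover, $K\asymp n^r$ with $0<r<1/3$.
- **(A2)** $U$ has a density bounded away from zero and infinity on $D$.
- **(A3)** Each $a_j$ is $q$ times continuously differentiable, where $1<q\le\min_jk_j$.
- **(A4)** $\|X\|_2\le C_2$ almost surely and $\lambda_n\ge C_3$, for constants $C_2,C_3>0$.
- **(A5)** With $Z^*=(1,Z^T)^T$, the eigenvalues of $E(Z^*Z^{*T}\mid X,U)$ are uniformly bounded away from zero and infinity.
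- **(A6)** $E|Z|^{m_0}<\infty$ for some $m_0>2$.

**Remark 1** Assumptions (A1) and (A4) are incompatible. If $\{e_s\}$ is an $L_2$-orthonormal basis of $S_0$, then (A4) and Bessel's inequality give

$$C_3K_{0n}\le\sum_sE\langle X,e_s\rangle^2\le E\|X\|_2^2\le C_2^2, \tag{2}$$

whereas (A1) gives $K_{0n}\ge h_0^{-1}\asymp K\to\infty$. Read literally, the published theorems are therefore vacuously true. To obtain a result with content, we replace these two assumptions by the following.

- **(B1)** All knot spacings are uniformly of order $K^{-1}$. Moreover, $K^2/n\to0$ and $K\lesssim n^{1-2/m_0}$.
- **(B4)** $E\|X\|_2^2<\infty$, and $E\langle X,g\rangle^4\le C_4\|g\|_\Gamma^4$ for all $g\in S_0$, with $C_4$ independent of $n$.

Condition (B4) is standard in functional regression (see Yuan and Cai 2010). It holds with $C_4=3$ for every centred Gaussian $X$. It also holds with $C_4=3$ for

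$$X=\sum_{s\ge1}s^{-1}\zeta_s\phi_s, \tag{3}$$

where $\{\phi_s\}$ is an orthonormal basis of $L_2[0,1]$ and the $\zeta_s$ are independent and uniform on $[-\sqrt3,\sqrt3]$. This process is bounded and has $\lambda_n>0$. It is the untruncated form of the process simulated by Peng et al. (2016).

**Theorem 1** *Under* (B1), (A2), (A3), (B4), (A5) *and* (A6),

$$\|\widehat a_0-a_0\|_\Gamma^2+\lambda_n\|\widehat a_0-a_0\|_2^2+\sum_{j=1}^p\|\widehat a_j-a_j\|_2^2=O_p\Big(\frac Kn+K^{-2q}\Big).$$

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\lambda_n^{1/2}\|\widehat a_0-a_0\|_\infty+\sum_{j=1}^p\|\widehat a_j-a_j\|_\infty=O_p\big(Kn^{-1/2}+K^{1/2-q}\big).$$

**Corollary 1** (Theorems 1 and 2 of Peng et al. 2016) *Under* (A1)–(A6)*, for* $j=0,1,\dots,p$,

$$\|\widehat a_j-a_j\|_2^2=O_p(K/n+K^{-2q}),\qquad\|\widehat a_j-a_j\|_\infty=O_p(Kn^{-1/2}+K^{1/2-q}).$$

**Remark 2** The published argument needs a number $\delta>1/m_0$ with $2\delta+3r<1$, so it covers $r<(1-2/m_0)/3$. Condition (B1) allows every $r<1/2$ with $r\le1-2/m_0$. When $m_0\ge3$, this includes the whole range in (A1). For $r>1-2/m_0$, we deduce Corollary 1 with the help of (2), and Example 1 shows that Theorem 1 does not extend to that range. The proofs of Theorems 1 and 2 make no use of (2).

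## 4 Examples

The two examples below are not needed for the proofs.

**Example 1** *The exponent $1-2/m_0$ cannot be increased.* Suppose $1-2/m_0<r<1/2$, and choose $\alpha$ with

$$1/r<1+\alpha<m_0/(m_0-2).$$

Take $p=1$, $a_0=0$, $a_1=1$, and equally spaced knots with $h_j^{-1}\asymp K\asymp n^r$. Let $U$ be uniform on $[0,1]$. Given $U=u$, let $Z$ take each of the values $\pm u^{-\alpha/2}$ with probability $u^\alpha/2$, and let $Z=0$ otherwise. Let $X$ be as in (3) and independent of $(U,Z)$. Then

$$E(Z^*Z^{*T}\mid X,U)=I_2,\qquad E|Z|^{m_0}=\int_0^1u^{-\alpha(m_0-2)/2}\,du<\infty.$$

Thus every assumption of Theorem 1 holds except $K\lesssim n^{1-2/m_0}$.

The probability that some observation has $U_i\le h_1$ and $Z_i\ne0$ is at most $nh_1^{1+\alpha}\to0$. If there is no such observation, the first B-spline $(1-u/h_1)_+^{k_1}$ contributes a zero column to the design. Its coefficient is then arbitrary, so there are minimizers with arbitrarily large error.

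Choosing the B-spline coefficient vector of least norm does not help, because it gives $\widehat a_1(0)=0$. Inequality (5) below, applied to the spline $\widehat a_1-1$, then yields $\|\widehat a_1-a_1\|_2^2\gtrsim K^{-1}$. This is of larger order than $K/n+K^{-2q}$.

**Example 2** *The factor $\lambda_n$ cannot be replaced by a positive constant.* Suppose that the assumptions of Theorem 1 hold, with $X$ as in (3), Gaussian errors and $\sigma>0$. By Lemmas 1 and 2 below, the design has full column rank with probability tending to one. Condition on such a design, and let $\{e_s\}$ be an $L_2$-orthonormal basis of $S_0$.

Every positive definite matrix satisfies $(A^{-1})_{ss}\ge1/A_{ss}$. Applying this to the least squares covariance matrix, and then using the Cauchy–Schwarz and Bessel inequalities, we get

$$E\big(\|\widehat a_0-a_0\|_2^2\mid\text{design}\big)\ge\sum_s\frac{\sigma^2}{\sum_i\langle X_i,e_s\rangle^2}\ge\frac{\sigma^2K_{0n}^2}{\sum_i\|X_i\|_2^2}\gtrsim\frac{K^2}{n}.$$

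The error $N=\widehat a_0-a_0$ is conditionally Gaussian, so its conditional moments satisfy $E\|N\|_2^4\le3(E\|N\|_2^2)^2$. The Paley–Zygmund inequality now gives $\|N\|_2^2\gtrsim K^2/n$ with probability at least $1/12-o(1)$. Hence the unweighted rate fails when $K\asymp n^r$ with $r>1/(2q+2)$, which includes the usual choice $r=1/(2q+1)$. This is an instance of the well-known ill-posedness of slope estimation (Hall and Horowitz 2007).

## Appendix: Proofs of Theorems

We use two facts about splines. The first is Jackson's theorem (de Boor 2001, Chap. XII): on a compact interval, a $C^q$ function $\varphi$ is within uniform distance $C_kh^q\|\varphi^{(q)}\|_\infty$ of the splines of degree $k\ge q$ with largest knot spacing $h$. Thus there is a nonrandom $a^*\in S$ with

$$\|a_j-a_j^*\|_\infty\lesssim K^{-q},\qquad j=0,\dots,p. \tag{4}$$

The second is

$$\|g\|_\infty^2\lesssim K\|g\|_2^2,\qquad g\in S_j. \tag{5}$$

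Indeed, all norms on the polynomials of degree at most $k_j$ on $[0,1]$ are equivalent. Rescaling gives $\sup_Jg^2\lesssim|J|^{-1}\int_Jg^2$ on each knot interval $J$, and its length $|J|$ is of order $K^{-1}$.

Since $f_g=(\langle X,g_0\rangle,g_1(U),\dots,g_p(U))Z^*$, conditioning on $(X,U)$ and using (A5) and (A2) gives

$$Ef_g^2\asymp\|g_0\|_\Gamma^2+\sum_{j=1}^p\|g_j\|_2^2 \tag{6}$$

for all square integrable $g_0,\dots,g_p$. Also $\|g_0\|_\Gamma^2\le E\|X\|_2^2\,\|g_0\|_2^2$, and in particular $\lambda_n\lesssim1$.

Let the components of $W\in\mathbb R^d$ be an orthonormal basis of $\{f_g:g\in S\}\subset L_2(P)$, and let $W_i$ be the value of $W$ at the $i$th observation. Then $d\le(p+1)K$ and $EWW^T=I$. There is a linear map $g\mapsto v_g$ from $S$ onto $\mathbb R^d$ such that

$$f_g=v_g^TW,\qquad Ef_g^2=|v_g|^2.$$

As $S$ is finite-dimensional, the first identity holds for all $g\in S$ outside a single null set. Finally, put

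$$\psi(x)=\min(x,x^2/n),\qquad\tau_n=E\psi(|W|^2).$$

**Lemma 1** *With probability at least $1-2(\sqrt{\tau_n}+\tau_n)$,*

$$\frac1n\sum_{i=1}^n(v^TW_i)^2\ge\frac12|v|^2\quad\text{for all }v\in\mathbb R^d.$$

*Proof* Let $G=n^{-1}\sum_iW_iW_i^T\mathbf 1\{|W_i|^2\le n\}$. The left side above is at least $v^TGv$, so it suffices to have $\|G-I\|_F\le1/2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\|WW^T\|_F=|W|^2$ and the observations are independent,

$$E\|G-EG\|_F^2\le n^{-1}E\big[|W|^4\mathbf 1\{|W|^2\le n\}\big]\le\tau_n,$$

$$\|EG-I\|_F\le E\big[|W|^2\mathbf 1\{|W|^2>n\}\big]\le\tau_n.$$

Hence $E\|G-I\|_F\le\sqrt{\tau_n}+\tau_n$, and Markov's inequality completes the proof. □

**Lemma 2** *Under the assumptions of Theorem 1, $\tau_n\to0$.*

*Proof* Let the components of $V$ be an orthonormal basis of $\{\langle X,g_0\rangle:g_0\in S_0\}\subset L_2(P)$. By (B4), $E|V|^4\le K\sum_sEV_s^4\le C_4K^2$. The Cauchy–Schwarz inequality, (5) and (6) show that, almost surely, for all $g\in S$,

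$$(v_g^TW)^2=f_g^2\le2|V|^2\|g_0\|_\Gamma^2+2|Z|^2\sum_{j=1}^p\|g_j\|_\infty^2\lesssim\big(|V|^2+K|Z|^2\big)|v_g|^2.$$

Therefore $|W|^2\lesssim\max(|V|^2,K|Z|^2)$. The function $\psi$ is increasing, and $\psi(cx)\le c^2\psi(x)$ for $c\ge1$. It follows that

$$\tau_n\lesssim K^2/n+E\psi(K|Z|^2).$$

By (B1), $K^2/n\to0$, and so $\psi(K|Z|^2)\le K^2|Z|^4/n\to0$ pointwise. With $m=\min(m_0,4)$, (B1) also gives $K\lesssim n^{1-2/m}$. Since $\min(1,y)\le y^{m/2-1}$ for $y\ge0$,

$$\psi(K|Z|^2)\le K^{m/2}n^{1-m/2}|Z|^m\lesssim|Z|^m.$$

The right side is integrable by (A6), so dominated convergence applies. □

*Proof of Theorem 1* Let $\mathbf W$ be the matrix with rows $W_i^T$, and let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto its column space. Put $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$, $R=(f_{a-a^*,i})_{i\le n}$ and $\widehat v=v_{\widehat a-a^*}$.

The residual vector at $g\in S$ is $\boldsymbol\varepsilon+R-\mathbf Wv_{g-a^*}$. Every least squares solution therefore satisfies $\mathbf W\widehat v=\Pi(\boldsymbol\varepsilon+R)$. By Lemmas 1 and 2, with probability tending to one,

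$$|\widehat v|^2\le\frac2n|\mathbf W\widehat v|^2=\frac2n|\Pi(\boldsymbol\varepsilon+R)|^2.$$

The errors are centred and independent of $(\Pi,R)$, so (4) and (6) give

$$\frac1nE|\Pi(\boldsymbol\varepsilon+R)|^2=\frac{\sigma^2E\operatorname{tr}\Pi+E|\Pi R|^2}{n}\le\frac{\sigma^2d}{n}+Ef_{a-a^*}^2\lesssim\frac Kn+K^{-2q}.$$

By Markov's inequality and (6),

$$\|\widehat a_0-a_0^*\|_\Gamma^2+\sum_{j=1}^p\|\widehat a_j-a_j^*\|_2^2\asymp|\widehat v|^2=O_p\Big(\frac Kn+K^{-2q}\Big). \tag{7}$$

The first term is at least $\lambda_n\|\widehat a_0-a_0^*\|_2^2$, because $\widehat a_0-a_0^*\in S_0$. The triangle inequality and (4) now allow $a^*$ to be replaced by $a$. □

*Proof of Theorem 2* By (4) and (5),

$$\|\widehat a_j-a_j\|_\infty\lesssim K^{1/2}\|\widehat a_j-a_j^*\|_2+K^{-q}.$$

Apply (7), after multiplying by $\lambda_n^{1/2}\lesssim1$ when $j=0$. □

*Proof of Corollary 1* Under (A4) we have $\lambda_n\ge C_3$. Condition (B4) holds because, for $g\in S_0$,

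$$E\langle X,g\rangle^4\le C_2^2\|g\|_2^2\|g\|_\Gamma^2\le(C_2^2/C_3)\|g\|_\Gamma^4.$$

Assumption (A1) gives the spacing condition in (B1) and $K^2/n\to0$. It also gives $K\lesssim n^{1-2/m_0}$ when $r\le1-2/m_0$. For any other $r$, this bound follows formally from (2), since $K\lesssim K_{0n}\le C_2^2/C_3$. Theorems 1 and 2 now give both assertions. □

## References

Belloni A, Chernozhukov V, Chetverikov D, Kato K (2015) Some new asymptotic theory for least squares series: pointwise and uniform results. J Econom 186:345–366

Cardot H, Ferraty F, Sarda P (1999) Functional linear model. Stat Probab Lett 45:11–22

Chen X, Christensen TM (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J Econom 188:447–465

de Boor C (2001) A practical guide to splines, revised edn. Springer, New York

Hall P, Horowitz JL (2007) Methodology and convergence rates for functional linear regression. Ann Stat 35:70–91

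Hansen BE (2014) A unified asymptotic distribution theory for parametric and non-parametric least squares. Working paper, University of Wisconsin

Huang JZ, Shen H (2004) Functional coefficient regression models for non-linear time series: a polynomial spline approach. Scand J Stat 31:515–534

Newey WK (1997) Convergence rates and asymptotic normality for series estimators. J Econom 79:147–168

Oliveira RI (2016) The lower tail of random quadratic forms with applications to ordinary least squares. Probab Theory Relat Fields 166:1175–1194. Preprint version arXiv:1312.2903

Peng QY, Zhou JJ, Tang NS (2016) Varying coefficient partially functional linear regression models. Stat Pap 57:827–841

Srivastava N, Vershynin R (2013) Covariance estimation for distributions with $2+\varepsilon$ moments. Ann Probab 41:3081–3111

Yuan M, Cai TT (2010) A reproducing kernel Hilbert space approach to functional linear regression. Ann Stat 38:3412–3444
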